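# The Mask Is a Scratchpad: Progressive Unmasking Can Beat Every Oblivious Masking Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive unmasking (PUMA) trains a masked diffusion model on the masks that its own decoder visits. Kim et al. (2026) proved that this can reduce sample complexity from exponential to linear. Their comparison gives PUMA an oracle order and holds its competitor to one fixed masking rate. We prove a separation with neither restriction. For an explicit family of length-$L$ sequences and a softmax-linear denoiser, every masking process that does not read the current sequence needs $2^{\Omega(L)}$ noisy gradients to identify the distribution, whatever the optimizer. PUMA, guided by the network's confidence, needs $O(L)$ samples. Moreover, PUMA with SGD from zero weights finds the right order by itself and learns to generate the distribution in polynomial time. The reason is that the positions chosen by the policy store intermediate results that no token contains.

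## 1 Introduction

Masked diffusion models (MDMs) are usually trained on random masks and decoded in order of confidence. PUMA (Kim et al., 2026) removes this mismatch. It builds training states by letting the current model choose which ground-truth token to reveal next.

The main quantitative support for PUMA is Proposition 3 of that paper. It concerns families in which one observation depends on $d$ latents. Masking at a fixed rate $q$ needs $\Omega(q^{-1}(1-q)^{-d}\log(1/\delta))$ samples to find the parameter with error $\delta$, while oracle trajectories need a number linear in $d$.

This leaves two gaps. Standard training draws the masking rate uniformly, and the exponential cost then disappears (Section 3.1). Also, PUMA has no oracle: its order comes from the network being trained.

We close both gaps on a new family of distributions. Call a masking process **oblivious** if it chooses the mask without reading the current sequence. This includes every noise schedule, every fixed order, block masks, and mask distributions tuned during training.

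| | Kim et al. (2026) | This paper |
|---|---|---|
| Exponential lower bound for | one fixed masking rate | every oblivious process |
| The learner sees | masked samples | noisy gradients (or masked samples, at a fixed rate) |
| PUMA's order comes from | an oracle | the network's confidence |
| PUMA samples to find the parameter | linear | linear |
| Generation after SGD from zero | not treated | KL error $\varepsilon$ in $\mathrm{poly}(L,1/\varepsilon)$ steps |

## 2 Preliminaries

**Notation.** Clean sequences are $x\in\mathcal V^L$, and $\mathbf m$ is the mask token. Masking a set $M$ of positions gives a state $z$, whose *stage* is $L-|M|$. A network with weights $W$ predicts a law $f_W^i(\cdot\mid z)$ at each $i\in M$. Norms are Euclidean and logarithms are natural.

**MDM training.** A training sample consists of $x$, a nonempty mask $M$, and a probability vector $\omega$ on $M$. Its loss is
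$$\ell(W)=-\sum_{i\in M}\omega_i\log f_W^i(x^i\mid z).$$
Uniform $\omega$ gives the usual MDM loss at time $|M|/L$, divided by $L$. A *one-label* sample has $\omega$ concentrated on one position. A uniformly chosen label gives an unbiased estimate of the usual loss.

**MDM inference.** The confidence at $i$ is $\mathrm{conf}_i=\max_v f_W^i(v\mid z)$. Starting from the fully masked state, the decoder picks a masked position with probability proportional to $e^{\beta\,\mathrm{conf}_i}$, samples its token from $f_W^i$, and repeats. The case $\beta=\infty$ is top-1 confidence decoding, with any fixed rule for ties. We write $q_W$ for the law of the output.

**PUMA.** The teacher-forced chain uses the same policy, but copies each token from a clean sequence $x\sim p$. Its states $z_0,\dots,z_{L-1}$ count as $L$ samples. Suppose $W$ is independent of $x$. The probability of a history given $x$ is a product of policy probabilities times the indicator that $x$ agrees with $z_j$. Hence, as Kim et al. (2026) show,
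$$\mathrm{Law}(x\mid W,z_0,\dots,z_j)=p(\cdot\mid z_j).\tag{1}$$

### 2.1 Prior work on the cost of MDM training

Kim et al. (2025) introduced the latents-and-observations framework and showed that random masks create hard subproblems. The closest follow-up to the PUMA bound is Bu et al. (2026). They make its observation protocol explicit, keeping the fixed rate and the oracle. They also give an optimization separation, conditional on confidence being an accurate importance proxy and on informative orders being exponentially rare. We need no such hypotheses.

Other work tunes the masking rate for parity (Huang and Mirzasoleiman, 2026) or asks when training risk transfers to a decoder's states (Wen et al., 2026). Kim and No (2026) find experimentally that PUMA can reinforce a bad order, so convergence to a good one needs proof.

Our mechanism is related to the benefit of chain-of-thought supervision (Wies et al., 2023; Malach, 2024; Kim and Suzuki, 2025). There, intermediate results are added to the data. Here both methods train on the same data.

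The tools we use are known. Controlling a learner's own trajectories through regret comes from imitation learning (Ross et al., 2011). Noisy gradients are a standard model for lower bounds (Abbe and Sandon, 2020). We also use the discrepancy of inner product (Chor and Goldreich, 1988), the view of a network as a communication protocol (see Sanford et al., 2023), and moment comparison for Gaussian mixtures (see Wu and Yang, 2020).

## 3 Progressive unmasking versus oblivious masking

Section 3.1 sets up the problem, and Sections 3.2–3.4 describe the results. Formal statements and proofs are in Appendix A.

### 3.1 Foundation of the separation

**Challenge.** Two obstacles prevent a direct strengthening of the earlier bound.

**(1)** Its oracle trajectory is a fixed order, so it is itself oblivious. To beat all oblivious processes, the useful order must depend on the sequence.

**(2)** The learner must be restricted in some way. Under a uniform masking rate, exactly one position is masked with probability $\int_0^1Lq(1-q)^{L-1}dq=1/(L+1)$. Such a sample and its label form a clean sequence. Take a finite family $\Theta$ with pairwise Chernoff information at least $\kappa$. Maximum likelihood on $n'$ clean sequences errs with probability at most $|\Theta|e^{-\kappa n'}$. Averaging over the binomial count $n'$, the error after $n$ masked samples is at most
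$$|\Theta|\Big(1-\frac{1-e^{-\kappa}}{L+1}\Big)^n .$$
So an unrestricted learner needs only linearly many randomly masked samples. We therefore let the learner see the data as an optimizer does, through gradients.

**Distribution.** Let $d$ be even and $L=4d+1$. The vocabulary is $\mathcal V=\{0,\dots,7\}\times\mathbb F_2^2\times\{0,\dots,7\}$, of size 256. There is one observation position $Y$. The latent positions are the pairs $(k,s)$, with *layer* $k\in[d]$ and $s=(s_1,s_2)\in\mathbb F_2^2$.

For an input $u=(a,b)\in\mathbb F_2^2$, define
$$\tau_k(s,u)=\begin{cases}(s_1+a,\ s_2+b),&k\text{ odd},\\ (s_1,\ s_2+s_1a+b),&k\text{ even}.\end{cases}$$
For fixed $u$ this is a bijection in $s$. Inputs $u_k=(a_k,b_k)$ determine a *path* by $s^*_1=(0,0)$ and $s^*_{k+1}=\tau_k(s^*_k,u_k)$. The second coordinate of $s^*_{d+1}$ is
$$F(u)=\sum_{k=1}^d b_k+\sum_{1\le l\le l'\le d/2}a_{2l-1}a_{2l'}\pmod 2.\tag{2}$$

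Fix disjoint sets $A_0,A_1\subset\mathcal V$ of size 32. The reference law $p_0$ draws the following variables independently and uniformly:

- inputs $u_1,\dots,u_d\in\mathbb F_2^2$;
- keys $K_{k,s}\in\{0,\dots,7\}$ for $k\in[d+1]$ and $s\in\mathbb F_2^2$, except that $K_{1,(0,0)}=0$;
- the token $x^Y\in A_0\cup A_1$.

The latent tokens are
$$x^{(k,s)}=\big(K_{k,s},\ u_k,\ K_{k+1,\tau_k(s,u_k)}\big).$$
Define the bit $y$ by $x^Y\in A_y$, and put $\chi(x)=(-1)^{y+F(u)}$. The data law is $p_0$ conditioned on $\chi=\theta$:
$$p_\theta(x)=p_0(x)\big(1+\theta\chi(x)\big),\qquad\theta\in\{-1,+1\}.$$
As in the earlier model, the latent law does not depend on $\theta$. Posterior collapse holds at the level of layers: if one layer is entirely hidden, $y$ is uniform.

**Network.** We use softmax regression on the one-hot encoding of $z$, with one block of weights $W_j$ for each stage $j$:
$$f_W^i(v\mid z)\propto\exp\Big(\sum_{i'}W_j[i,v,i',z^{i'}]\Big).$$
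We call the weights with first index $i$ the *head* at $i$.

**Observation.** A sample at stage $j$ returns $\hat g=\nabla_{W_j}\ell+\mathcal N(0,\sigma^2I)$. An *oblivious learner* chooses $(W,M,\omega)$ by any randomized rule based on its earlier observations. It then receives $\hat g$ for a fresh $x\sim p_\theta$. It knows the family and has unlimited computation.

> **(The separation in a nutshell).** Confidence leads the teacher-forced chain along the path. After $d$ steps, the one revealed position of layer $d$ and its token determine $F(u)$, so predicting $Y$ is a linear problem. An oblivious mask carries no such record, and the gradient would have to correlate with an inner product.

### 3.2 Sample complexity against every oblivious process

**Intuition.** Give the odd layers to one party and the other positions to a second party. If the mask is chosen in advance, they can evaluate the network by exchanging partial sums of logits. This is too little communication to correlate with (2). PUMA's mask is instead built by crossing between the parties at every layer.

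**Theorem 1 (Informal).** *Fix any noise level $\sigma>0$. With one-label samples, the best oblivious learner needs $2^{\Theta(L)}\log(1/\delta)$ samples to find $\theta$ with error $\delta$. PUMA with top-1 confidence needs $O(L\log(1/\delta))$.*

The linear bound uses weights computed from the latent law. They contain no information about $\theta$. The oblivious learner knows this law too, as does the estimator of Kim et al. (2026). The next result uses no knowledge of it.

### 3.3 PUMA's guarantee from zero initialization

**Intuition.** A poor model picks poor states, which could keep the model poor. Here the loop is broken because, before stage $d$, the network can approximate the true posterior at *every* state. It therefore learns accurate confidences wherever it goes, and accurate confidences select the path.

**Theorem 2 (Informal).** *Run SGD with weight decay from $W=0$, on chains chosen by the current model. After $\mathrm{poly}(L,1/\varepsilon)$ samples, a random checkpoint has expected KL error at most $\varepsilon$, with or without gradient noise.*

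*Moreover, for some hyperparameters that achieve this with exact gradients, replacing PUMA by any preassigned oblivious schedule leaves total variation error at least $1/2-o(1)$, however long training runs.*

### 3.4 Other networks and the full loss

The lower bound is not specific to linear logits.

**Theorem 3 (Informal).** *Suppose a network's gradient splits into two local parts of norm at most $G$, once the parties have exchanged a small constant times $L$ bits. Then noise of order $G/\sqrt L$ forces oblivious learners to use exponentially many one-label samples. If $O(\log L)$ bits suffice, noise of order $G/L^{1/4}$ does so even when all masked positions are labeled.*

## 4 Discussion

**Why gradient noise appears.** An exact one-label gradient reveals $z$ and the label. Obstacle (2) then rules out an exponential lower bound for all learners. For exact gradients we therefore fix the optimizer to be SGD.

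**Relation to minimizer preservation.** By (1), PUMA does not change the posterior at any state. It changes which states occur. At stage $d$ it concentrates on states where the posterior of $Y$ is a simple function of $z$.

## 5 Conclusion

**Limitation.** The family is constructed for the separation, and the constants are large. The SGD bound is $\widetilde O(L^{10}/\varepsilon^2)$ samples at constant noise, and we have not optimized it. We analyze one reveal per step, with weights held fixed during each chain. The upper bounds are for softmax regression, and Theorem 3 does not cover deep transformers. Some restriction on the architecture is necessary, since a network could have $F$ built in as a feature.

**Broader Perspective.** The earlier exponential gap can be removed by retuning the masking rate. The gap proved here survives every choice of oblivious masks. A forward process that reads revealed tokens can perform part of the model's computation, and ordinary training can discover this.

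## A Theory

Throughout, $L$ is sufficiently large, $C$ denotes absolute constants, and $\mathbb E_0$ is expectation under $p_0$.

### A.1 Posteriors and correlations

The $d$ layers and $\{Y\}$ are called *groups*. The *path state* at stage $j\le d$ reveals exactly $(1,s_1^*),\dots,(j,s_j^*)$. Its *correct move* is $(j+1,s^*_{j+1})$ if $j<d$, and $Y$ if $j=d$.

A state is *regular* if its stage is below $d$, or it is a path state, or it reveals a position in every group. We consider only states with positive probability under $p_\theta$.

**Lemma 4 (Posteriors).** *Let $B\ge19$.*

1. *At a path state, the true confidence is $1/32$ at the correct move and at most $1/64$ at all other masked positions.*
2. *There are weights $W^\circ$, independent of $\theta$, with $\mathrm{KL}\big(p_\theta(x^i=\cdot\mid z)\,\|\,f^i_{W^\circ}(\cdot\mid z)\big)\le2^{11}e^{-B}$ for all masked $i$ at stages below $d$. At every state, their head at $Y$ gives equal mass to $A_0$ and $A_1$.*
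3. *There are weights $W^*$, depending on $\theta$, with $\|W_j^*\|^2\le CLB^2$ for each $j$. They satisfy the same KL bound at every regular state. At any other state at most five heads violate it, and each of those has KL at most $13B$.*

*Proof.* We first compare $p_\theta$ with $p_0$. Under $p_0$, the sign $\chi$ has mean zero given all tokens outside any one group. Indeed, the bit $b_k$ or $y$ of that group is still uniform, and it flips $\chi$. Also, $\chi$ is determined once a position in every group is revealed. Therefore
$$p_\theta(x^i=\cdot\mid z)=p_0(x^i=\cdot\mid z)\quad\text{unless the group of $i$ is the only fully masked group.}\tag{3}$$
The exception cannot occur before stage $d$.

Under $p_0$, a revealed latent token fixes three underlying variables: its own key, its layer's input, and its successor's key. The variables not fixed by $z$ remain independent and uniform.

*Part 1.* At a path state, the next path position has its own key fixed and its other two variables free. Its posterior is uniform on 32 tokens. An off-path position in a visited layer has its input fixed. Both of its keys are free, because the transitions are bijections, so its posterior is uniform on 64 tokens. All other latent posteriors are uniform on 256 tokens. The posterior of $Y$ is uniform on 64 tokens before stage $d$, and on 32 tokens at stage $d$.

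*Part 2.* Consider a candidate token $v=(v_1,u,v_2)$ at a masked position $i=(k,s)$. It has probability zero under $p_0(\cdot\mid z)$ exactly when it assigns some variable a value that conflicts with the fixed start key or with a revealed token.

For a candidate without conflict, the probability is the product of the reciprocal range sizes of its free variables. Whether $K_{k,s}$ and $u_k$ are free does not depend on $v$. The successor key is fixed exactly when $(k+1,\tau_k(s,u))$ is a revealed position, since other tokens of layer $k$ point to other keys. So the posterior is proportional to the product of:

- the indicator that $v$ agrees with the start key;
- for each revealed latent position, the indicator that $v$ does not conflict with its token;
- a factor 8 if the position $(k+1,\tau_k(s,u))$ is revealed.

Each factor depends only on $v$ and one coordinate of $z$; we attach the first to the coordinate $z^i=\mathbf m$. At most 12 coordinates matter, namely those in layers $k-1$, $k$ and $k+1$. For $i=Y$, the only factor is $\mathbf 1\{v\in A_0\cup A_1\}$.

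In every block, let $W^\circ$ hold the logarithm of each coordinate's total factor, with $\log0$ replaced by $-B$. Allowed tokens keep their unnormalized weights, which are 1 or 8. Each forbidden token has weight at most $8e^{-B}$. The KL divergence from the $p_0$-posterior is thus at most $\log(1+256\cdot8e^{-B})\le2^{11}e^{-B}$. Now apply (3).

*Part 3.* For a token $v'$ with middle component $u'$, let $o(s,v')$ be the second coordinate of $\tau_d(s,u')$. Obtain $W^*$ from $W^\circ$ by setting
$$W_d^*[Y,v,(d,s),v']=-B\quad\text{if }v\notin A_{y'},\text{ where }(-1)^{y'+o(s,v')}=\theta.$$
At the path state of stage $d$, only $(d,s_d^*)$ is revealed in layer $d$, and there $o=F(u)$. The same KL bound therefore holds for $Y$ at this state. All other cases at regular states follow from (3).

At any state, (3) fails for at most four latent heads, and the head at $Y$ is a fifth possible exception. All logits lie in $[-12B,\log8]$, so all predicted probabilities are at least $2^{-11}e^{-12B}\ge e^{-13B}$. Finally, each head of a block has a bounded number of nonzero weights, each of magnitude at most $B$. ∎

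Write $x_{\rm odd}$ for the tokens in odd layers and $x_{\rm even}$ for the rest, including $x^Y$. A *rectangle* is a set of the form $\{x:x_{\rm odd}\in R',\ x_{\rm even}\in R''\}$. For $J\subseteq[d/2]$, let $\mathcal F_J$ be generated by all underlying variables of $p_0$ except $(a_{2l-1},a_{2l})_{l\in J}$.

**Lemma 5 (Correlation).** *For vector-valued functions $\phi(x_{\rm odd})$ and $\psi(x_{\rm even})$,*
$$\big\|\mathbb E_0[\chi\,\phi\otimes\psi\mid\mathcal F_J]\big\|\le2^{-|J|/2}\sup\|\phi\|\,\sup\|\psi\|.$$
*In particular, $\|\mathbb E_0[\chi\,\phi\otimes\psi]\|\le2^{-d/4}\sup\|\phi\|\sup\|\psi\|$.*

*Proof.* Given $\mathcal F_J$, the function $\phi$ depends only on $a=(a_{2l-1})_{l\in J}$, and $\psi$ only on $a'=(a_{2l})_{l\in J}$. These vectors are independent and uniform. By (2), $\chi$ equals $(-1)^{a^\top Ua'}$ times a sign depending on $a$ and a sign depending on $a'$. Here $U$ is triangular with unit diagonal.

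This sign matrix has orthogonal rows, so its operator norm is $2^{|J|/2}$. For scalar functions we get
$$|\mathbb E_0[\chi\phi\psi\mid\mathcal F_J]|^2\le2^{-|J|}\,\mathbb E_0[\phi^2\mid\mathcal F_J]\,\mathbb E_0[\psi^2\mid\mathcal F_J].$$
Sum over pairs of coordinates. For the last claim take $J=[d/2]$. ∎

**Lemma 6 (Erasures).** *Let $E$ contain each position independently with probability $\alpha$, independently of $x$. For each $E$, fix a partition of $\mathcal V^L$ into at most $2^N$ rectangles. Observe $E$, the tokens outside $E$, and the rectangle containing $x$. The laws of this observation under $p_{+1}$ and $p_{-1}$ are within total variation $2^Ne^{-\alpha^8d/8}$.*

*Proof.* Given $E$, let $J$ consist of those $l$ for which layers $2l-1$ and $2l$ lie inside $E$. The tokens outside $E$ are $\mathcal F_J$-measurable. Since $p_{+1}-p_{-1}=2\chi p_0$, Lemma 5 bounds the conditional total variation by
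$$\sum_R\sum_w\big|\mathbb E_0[\chi\mathbf 1_R\mathbf 1\{x^{E^c}=w\}]\big|\le\sum_R\mathbb E_0\big|\mathbb E_0[\chi\mathbf 1_R\mid\mathcal F_J]\big|\le2^{N-|J|/2}.$$
The size of $J$ is binomial with parameters $d/2$ and $\alpha^8$. Hence
$$\mathbb E\,2^{-|J|/2}=\big(1-(1-2^{-1/2})\alpha^8\big)^{d/2}\le e^{-\alpha^8d/8}.\qquad∎$$

For a one-label sample at $i$, the gradient vanishes outside head $i$. On that head it equals
$$g=r\otimes e(z),\qquad r=f_W^i(\cdot\mid z)-e_{x^i},$$
where $e(z)$ concatenates the one-hot vectors $e_{z^{i'}}$. Thus $\|r\|\le\sqrt2$ and $\|g\|\le\sqrt{2L}$.

**Lemma 7 (Rounding).** *Fix $\zeta>0$. Let the entries of $W$ have magnitude at most $2^{\zeta L}$, and fix $M$ and $i\in M$. There are a partition into at most $2^{2000\zeta L}$ rectangles and a function $\tilde r$, constant on each, with $\|\tilde r\|\le\sqrt2$ and $\|r-\tilde r\|\le16\cdot2^{-\zeta L}$.*

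*Proof.* Each of the 256 logits is an odd partial sum plus an even partial sum. Round these 512 numbers to the nearest multiple of $2^{-\zeta L}$. Each rounded number, and also the label, depends on one side only. Fixing all of them therefore defines a rectangle. There are at most $256(3L2^{2\zeta L})^{512}\le2^{2000\zeta L}$ such rectangles.

Compute $\tilde r$ from the rounded logits and the label. Each logit moves by at most $2^{-\zeta L}$, and softmax is 1-Lipschitz. ∎

### A.2 Proof of Theorem 1

**Theorem 1 (Formal).** *For each $\sigma>0$ there is $c>0$ such that the following hold for all large $L$ and all $\delta\in(0,1/4)$.*

1. *Suppose an oblivious learner uses $n$ one-label samples and weights of magnitude at most $2^{cL}$, and errs with probability at most $\delta$ for both values of $\theta$. Then $n\ge2^{cL}\log(1/\delta)$. Conversely, $2^{O(L)}\log(1/\delta)$ samples suffice.*
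2. *Run PUMA with $\beta=\infty$ and the weights $W^\circ$ for $B=19$. One noisy one-label gradient from each of $\lceil2^{17}\sigma^2\log(1/\delta)\rceil$ chains determines $\theta$ with error at most $\delta$. Charging $L$ samples per chain, this is $O(L\log(1/\delta))$ samples.*
3. *Under independent masking at a fixed rate $q\in(0,1)$, the lower bound in part 1 also holds for a learner that sees $z$ and one label without noise. Here $c$ depends on $q$, and the labeled position may depend on the mask.*

*Proof. Part 1, lower bound.* Fix $(W,M,i)$, and replace $g$ by $\tilde g=\tilde r\otimes e(z)$ from Lemma 7. Given $x$, the noisy slices of $\tilde g$ belonging to different positions $i'$ are independent. Slice $i'$ is Gaussian in $\mathbb R^{256\times257}$, with mean $\tilde r\otimes e_{z^{i'}}$ of norm at most $\sqrt2$.

Let $\varphi_\sigma$ be the centered Gaussian density in this fixed dimension, and put
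$$\alpha=\int\inf_{\|\mu\|\le\sqrt2}\varphi_\sigma(w-\mu)\,dw>0.$$
For $\|\mu\|\le\sqrt2$ we have the Doeblin decomposition $\mathcal N(\mu,\sigma^2I)=\alpha Q+(1-\alpha)Q_\mu$, where $Q$ does not depend on $\mu$.

The noisy version of $\tilde g$ can therefore be simulated from the observation in Lemma 6. The rectangle gives $\tilde r$. Erased slices are drawn from $Q$, the other slices from $Q_\mu$, and the remaining heads are pure noise.

Gaussians with means $g$ and $\tilde g$ are within total variation $\|g-\tilde g\|/(2\sigma)$. So the two laws of $\hat g$ are within
$$\gamma=2^{2000\zeta L}e^{-\alpha^8d/8}+16\sqrt L\,2^{-\zeta L}/\sigma.$$
For small enough $\zeta=\zeta(\sigma)$ this is $2^{-\Omega(L)}$, uniformly in the learner's choices.

Couple the runs under $\theta=\pm1$, using the same internal randomness and a maximal coupling at each step. They agree throughout with probability at least $(1-\gamma)^n$, and then one of them errs. Thus $2\delta\ge(1-\gamma)^n\ge e^{-2\gamma n}$, which gives
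$$n\ge\frac{\log(1/\delta)}{4\gamma}.\tag{4}$$
Take $c\le\zeta$ small enough.

*Part 1, upper bound.* Take $W=0$ and $M=\{Y\}$, and put $h=\mathbf 1_{A_0}-\mathbf 1_{A_1}$. The entries of $r$ on $A_0\cup A_1$ sum to $-3/4$, and $\langle h,r\rangle=-(-1)^y$. So one slice from layer $k$ gives an unbiased estimate of the one-hot vector of $u_k$. The slice of $Y$ gives an unbiased estimate of $(-1)^y$.

Given $x$, these estimates are independent and have second moments $O(1+\sigma^2)$. Substitute them into the multilinear expression for $\chi$, which has $4^d$ terms. The result has mean $\theta$ and second moment $2^{O(L)}$. A median of means gives the claim.

*Part 2.* We have $2^{11}e^{-19}\le2^{-15}$. By Lemma 4 and Pinsker's inequality, every confidence before stage $d$ is within $1/256$ of the truth. The chain therefore follows the path for $d$ steps.

At stage $d$, take the gradient with label $Y$ and form
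$$S=-\sum_{v,v'\in\mathcal V}\sum_{s\in\mathbb F_2^2}h(v)(-1)^{o(s,v')}\,\hat g[Y,v,(d,s),v'].$$
Only $(d,s_d^*)$ is revealed in layer $d$, and $\langle h,f^Y_{W^\circ}\rangle=0$. So the noiseless value of $S$ is $(-1)^{y+F(u)}=\theta$. There are $64\cdot256\cdot4=2^{16}$ nonzero coefficients, all $\pm1$. Hence $S\sim\mathcal N(\theta,2^{16}\sigma^2)$. The sign of the average over $n'$ chains errs with probability at most $\exp(-n'/(2^{17}\sigma^2))$.

*Part 3.* Apply Lemma 6 with $E=M$ and $\alpha=q$, partitioning by the 256 values of the label. Then use (4). ∎

### A.3 Proof of Theorem 2

Start from $W^0=0$. Each round forms $L$ samples, evaluates their gradients at $W^t$, and sets
$$W^{t+1}=(1-\eta\lambda)W^t-\eta\sum\hat g,\qquad \eta,\lambda>0,\quad\eta\lambda\le1.$$
Each gradient acts on the block of its stage.

In a *PUMA round*, the samples are the states of a fresh teacher-forced chain under $W^t$. Each uses either uniform $\omega$ or one uniformly chosen label. The proof uses only the marginal law of the sample at each stage. So one may also take each stage from an independent chain, giving one gradient per clean sequence as in Theorem 1.

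In a *preassigned oblivious schedule*, the $L$ pairs $(M,\omega)$ of round $t$ have an arbitrary law. This law may depend on $t$ but not on $\theta$. The pairs are independent of the data and of earlier rounds. Clean sequences are fresh in each round and may be shared within it.

**Theorem 2 (Formal).** *There is an absolute constant $c>0$ such that the following hold for all large $L$.*

1. *Let $\sigma\ge0$, $\varepsilon\in(0,1)$ and $\Lambda=\log(L/\varepsilon)$. Run $T$ PUMA rounds with*
$$\beta\in[1280\Lambda,\infty],\qquad\lambda\le\frac{c\varepsilon}{L^4\Lambda^4},\qquad\eta\le\frac{c\varepsilon}{(1+\sigma^2)L^5\Lambda^2},\qquad T\ge\frac1{\eta\lambda}.$$
*For $t$ uniform on $\{0,\dots,T-1\}$ and either $\theta$, we have $\mathbb E\,\mathrm{KL}(p_\theta\|q_{W^t})\le\varepsilon$.*

2. *Let $\sigma=0$, $0\le\beta<\infty$ and $\lambda\ge2^{-cL}$. For every preassigned oblivious schedule and every $t$,*
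$$\frac12\sum_{\theta=\pm1}\mathbb E_\theta\,\mathrm{TV}(p_\theta,q_{W^t})\ge\frac12-(1+\beta)\Big(3L^3\sqrt{\eta/\lambda}+2^{-cL}\Big).$$

For fixed $\varepsilon$ and $\sigma=0$, both parts apply with $\beta=1280\Lambda$, $\lambda=c\varepsilon/(L^4\Lambda^4)$ and $\eta=\lambda/L^7$. The bound in part 2 is then $1/2-O(\log L/\sqrt L)$.

*Proof of part 1.* Take $W^*$ from Lemma 4 with $B=10\Lambda$. Define
$$D(W,z)=\sum_{i:\,z^i=\mathbf m}\mathrm{KL}\big(p_\theta(x^i=\cdot\mid z)\,\|\,f_W^i(\cdot\mid z)\big),\qquad D_j=\mathbb E\,D(W^t,z_j).$$
The expectation is over training, the uniform round $t$, and that round's chain.

**Step 1: regret at each stage.** Each round sends exactly one gradient $\hat g^t$ to block $j$. The block has $256\cdot257L^2$ coordinates, so $\mathbb E\|\hat g^t\|^2\le G^2:=C(1+\sigma^2)L^2$.

The vector $-\lambda W_j^t$ is a nonnegative combination of earlier gradients, with total weight at most one. Hence $\mathbb E\|\lambda W_j^t+\hat g^t\|^2\le4G^2$.

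Let $\ell^t$ be the loss of the realized sample, which is convex in $W_j$. Convexity gives
$$\langle\lambda W_j^t+\nabla\ell^t(W_j^t),\,W_j^t-W_j^*\rangle\ge\ell^t(W_j^t)-\ell^t(W_j^*)-\tfrac\lambda2\|W_j^*\|^2.$$
Expand $\|W_j^{t+1}-W_j^*\|^2$, take expectations and telescope, as in Zinkevich (2003). This yields
$$\frac1T\sum_{t<T}\mathbb E\big[\ell^t(W_j^t)-\ell^t(W_j^*)\big]\le\Big(\frac1{2\eta T}+\frac\lambda2\Big)\|W_j^*\|^2+2\eta G^2\le C\lambda LB^2+2\eta G^2.$$
By (1), the left side equals $\big(D_j-\mathbb E\,D(W^*,z_j)\big)/(L-j)$. Lemma 4 now gives
$$D_j\le\rho+65B\,\mathbb P(z_j\text{ is not regular}),\tag{5}$$
where $\rho=L(C\lambda LB^2+2\eta G^2)+2^{11}Le^{-B}$.

**Step 2: accurate predictions select the path.** For $j\le d$, let $\pi_j$ be the probability that the first incorrect move occurs at stage $j$.

Suppose $z_j$ is a path state and $D(W^t,z_j)\le2^{-15}$. By Pinsker's inequality, all confidences are within $1/256$ of the truth. The correct move then leads every other move by at least $1/128$. The policy misses it with probability at most $Le^{-\beta/128}\le Le^{-B}\le\rho$. Markov's inequality therefore gives
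$$\pi_j\le2^{15}D_j+\rho.\tag{6}$$

**Step 3: errors compound only twice.** We apply (5) and (6) to three ranges of stages.

- All states at stages $j<d$ are regular. Thus $D_j\le\rho$ and $\sum_{j<d}\pi_j\le CL\rho$.
- The state $z_d$ is regular if the first $d$ moves are correct. Thus $D_d\le CBL\rho$ and $\sum_{j\le d}\pi_j\le CBL\rho$.
- After $d+1$ correct moves, every group has a revealed position, so all later states are regular. Thus $D_j\le CB^2L\rho$ for $j>d$.

Summing, $\sum_jD_j\le CB^2L^2\rho$.

**Step 4: generation.** Given $W^t$, the teacher-forced chain and the decoder use the same policy. By (1), they differ only in drawing tokens from the true posterior or from the network. Apply the KL chain rule to trajectories (compare Ben-Hamu et al., 2025), and then data processing:
$$\mathbb E\,\mathrm{KL}(p_\theta\|q_{W^t})\le\sum_jD_j\le C\Big(\lambda L^4\Lambda^4+\eta(1+\sigma^2)L^5\Lambda^2+\Lambda^2L^3(\varepsilon/L)^{10}\Big).$$
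This is at most $\varepsilon$ for small $c$ and large $L$. ∎

*Proof of part 2.* The summed gradient of a round has norm at most $H=L\sqrt{2L}$, so $\|W^t\|\le H/\lambda$. Put $\zeta=10^{-5}$. For $c<\zeta$, Lemma 7 applies to every iterate.

On each rectangle, $\tilde r\otimes e(z)$ is a function of $x_{\rm odd}$ plus a function of $x_{\rm even}$, each of norm at most $\sqrt{2L}$. Lemma 5 gives
$$\|\mathbb E_0[\chi g]\|\le2\sqrt{2L}\,2^{2000\zeta L-d/4}+16\sqrt L\,2^{-\zeta L}\le2^{-\zeta L/2}.$$
Averaging over labels extends this to every $\omega$. So the mean gradients of a round under $p_\theta$ and $p_0$ differ by at most $\xi=L2^{-\zeta L/2}$.

Let $\mathcal L_t$ be the expected loss of round $t$ under $p_0$. It is convex, because the masks do not depend on the weights. Define a reference run, independent of $\theta$, by
$$\bar W^0=0,\qquad\bar W^{t+1}=(1-\eta\lambda)\bar W^t-\eta\nabla\mathcal L_t(\bar W^t).$$
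Put $\Delta_t=\|W^t-\bar W^t\|$. Monotonicity of $\nabla\mathcal L_t$ gives
$$\begin{aligned}\mathbb E\Delta_{t+1}^2&\le(1-\eta\lambda)^2\,\mathbb E\Delta_t^2+2\eta(1-\eta\lambda)\,\xi\,\mathbb E\Delta_t+4\eta^2H^2\\&\le(1-\eta\lambda)\,\mathbb E\Delta_t^2+\eta\xi^2/\lambda+4\eta^2H^2,\end{aligned}$$
where we used $2\xi\Delta_t\le\lambda\Delta_t^2+\xi^2/\lambda$. Hence $\mathbb E\Delta_t^2\le\xi^2/\lambda^2+8L^3\eta/\lambda$ for all $t$.

At any state, the logits of $W^t$ and $\bar W^t$ differ by at most $\sqrt L\Delta_t$. Changing every input of a softmax by at most some amount moves its output by at most that amount in total variation. So token laws and confidences differ by at most $\sqrt L\Delta_t$, and position laws by at most $\beta\sqrt L\Delta_t$. Coupling the $L$ decoding steps gives
$$\mathrm{TV}(q_{W^t},q_{\bar W^t})\le(1+\beta)L^{3/2}\Delta_t.$$
The laws $p_{+1}$ and $p_{-1}$ have disjoint supports, so their average distance from $q_{\bar W^t}$ is at least $1/2$. The claim follows for $c<\zeta/4$. ∎

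### A.4 Proof of Theorem 3

Call a vector-valued map $g$ on $\mathcal V^L$ *$(N,G)$-split* if $\mathcal V^L$ has a partition into at most $2^N$ rectangles, on each of which
$$g(x)=g'(x_{\rm odd})+g''(x_{\rm even}),\qquad\|g'\|,\|g''\|\le G.$$
For a general network, the learner observes the gradient in all parameters plus $\mathcal N(0,\sigma^2I)$.

**Theorem 3 (Formal).** *Consider any network whose one-label gradient is $(N,G)$-split for every allowed $W$, $M$ and $i$. For $\delta\in(0,1/4)$, an oblivious learner needs $2^{\Omega(L)}\log(1/\delta)$ samples to find $\theta$ with error $\delta$ in each of these cases:*

1. *the samples have one label, $N\le d/16$, and $\sigma^2\ge50G^2/d$;*
2. *$\omega$ is arbitrary, $1\le N\le C_0\log d$ for a constant $C_0$, and $\sigma^2\ge4G^2/\sqrt d$.*

*Proof.* Fix the learner's choices, and let $\gamma$ be the total variation between the two laws of $\hat g$. Let $Z_\mu$ be the density of $\mathcal N(\mu,\sigma^2I)$ relative to $\mathcal N(0,\sigma^2I)$. For $w\sim\mathcal N(0,\sigma^2I)$,
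$$\gamma=\mathbb E_w\big|\mathbb E_0[\chi Z_{g(x)}(w)]\big|,\qquad\mathbb E_w[Z_\mu Z_{\mu'}]=e^{\langle\mu,\mu'\rangle/\sigma^2}.$$
Cauchy–Schwarz and the exponential series give
$$\gamma^2\le\sum_{l\ge0}\frac{\|\mathbb E_0[\chi\,g^{\otimes l}]\|^2}{l!\,\sigma^{2l}}.\tag{7}$$

*Case 1.* On a rectangle $R$, expand $\mathbf 1_R\,g^{\otimes l}$ into $2^l$ terms. After permuting tensor factors, each has the form $\phi(x_{\rm odd})\otimes\psi(x_{\rm even})$ with $\sup\|\phi\|\sup\|\psi\|\le G^l$. Lemma 5 gives $\|\mathbb E_0[\chi g^{\otimes l}]\|\le2^{N-d/4}(2G)^l$. By (7),
$$\gamma\le2^{N-d/4}e^{2G^2/\sigma^2}\le2^{-3d/16}e^{d/25}\le2^{-d/8}.$$

*Case 2.* Now $g^{\otimes l}$ is a convex combination of tensor products of $l$ split maps. The common refinement of their partitions has at most $2^{lN}$ rectangles. The same expansion, together with $\|g\|\le2G$, gives
$$\|\mathbb E_0[\chi g^{\otimes l}]\|\le(2G)^l\min\{1,2^{lN-d/4}\}.$$
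Split the sum (7) at $l_0=d/(8N)$. For large $d$ and $l>l_0$ we have $e\sqrt d/l\le d^{-1/4}$. Therefore
$$\gamma^2\le2^{-d/4}e^{\sqrt d}+\sum_{l>l_0}(e\sqrt d/l)^l\le2^{-d/4}e^{\sqrt d}+2e^{-d/(32C_0)}.$$

In both cases, (4) finishes the proof. ∎

**Example 8.** Suppose the prediction at $i$ reads the visible tokens only through a pooled vector $\sum_{i'}\Phi_W(i,i',z^{i'})\in\mathbb R^D$, which is fed to an arbitrary network. Suppose also that the odd and even partial sums are stored with $P$ bits per coordinate.

Fixing both sums and the label fixes the derivative of the loss with respect to the pooled vector. The backpropagated gradient is then a constant plus one term for each position. So it is $(2DP+8,G)$-split, where $G$ bounds the two halves.

One attention layer followed by a feed-forward network has this form. The query at a masked position does not depend on $x$, and the attention numerators and denominators are sums over positions. Softmax regression with $O(\log L)$-bit fixed-point weights satisfies case 2 with $G^2=2L$.
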